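# The Price of Unneeded Choice in Selective Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

To refute the claim that some rule in a menu meets a coverage–risk contract, an auditor must exclude every rule. For menus of $K$ score intervals and a risk gap $\gamma$, this takes about $K/\gamma^2$ samples in the worst case. Without a reference law, a polynomial saving was known only for scores that carry no information about the errors. We show that the linear price applies only to the intervals that the classifier needs. Suppose that every sublevel set of its conditional risk is a union of at most $J\le K$ intervals; a calibrated or correctly ranked score has $J=1$. Among audits valid over the unrestricted null, the minimax sample size is then
$$\frac{\sqrt K+J}{\gamma^2}+\frac{K^{4/5}}{\gamma^{6/5}}+\frac{K^{2/3}J^{1/3}}{\gamma}$$
up to logarithmic factors. One polynomial-time certificate attains this rate for all $J$ and $\gamma$, knowing neither the score distribution nor the risk curve. The last term is an interaction between these two unknowns and can exceed the cost of either alone. We also prove a reduction for arbitrary menus: up to logarithms and a constant factor in the gap, a correctly ranked score is as cheap to audit as an uninformative one.

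## 1 Introduction

A vendor offers a classifier with a menu of acceptance rules. It asserts that one of them keeps a fraction $\kappa$ of the inputs at error rate at most $\alpha$. Cieślak and Czyżewski (2026), cited below as CC, asked how much labeled data is needed to refute such a claim. For unions of $K$ score intervals they found a cost nearly linear in $K$, attained by the intersection–union test (IUT).

Their hard instances have a conditional risk that rises and falls about $K$ times along the score line. A confidence score is designed to behave differently: its risk should fall as the score rises. Almost all of the menu is then useless to the vendor. The auditor cannot simply assume this, since a rejection must remain valid when the assumption is wrong. CC give a faster audit for constant risk, but it declines to reject once it detects dependence between score and loss, and their experiments detect such dependence in every population examined. The price of auditing an informative score was therefore left open.

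**The answer in one formula.** Call a law *$J$-simple* if every sublevel set of its conditional risk is a union of at most $J$ score intervals. These sets are the Bayes-optimal acceptance rules, so $J$ counts the intervals that the vendor needs. Require validity at every law and power at $J$-simple laws. Up to logarithms, the sample size is
$$\Phi(K,J,\gamma)=\underbrace{\frac{\sqrt K}{\gamma^2}}_{\text{testing}}+\underbrace{\frac{J}{\gamma^2}}_{\text{unknown risk}}+\underbrace{\frac{K^{4/5}}{\gamma^{6/5}}}_{\text{unknown scores}}+\underbrace{\frac{K^{2/3}J^{1/3}}{\gamma}}_{\text{both unknown}}.\tag{1}$$

**Contributions.** Table 1 compares the regimes.

1. *The four-term law* (Section 3). We prove matching upper and lower bounds for (1) over the whole range $1\le J\le K$ (Theorem 1). The upper bound comes from a lower confidence bound on the best risk in the menu, which is always valid and adapts to $J$ (Theorem 2).
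2. *An interaction between two unknowns* (Section 4). Constant risk removes the last term of (1), and so do unlabeled scores (Theorem 3). With neither, that term dominates at a fixed gap once $J\ge K^{2/5}$.
3. *A reduction for every menu* (Section 5). Any audit with power against constant risk can be converted, at polylogarithmic cost, into one with power against monotone risk (Theorem 4). The rules may depend on arbitrary features.

**Table 1.** Labeled sample sizes, up to logarithms, for a fixed contract. All audits are valid over the unrestricted null. $N_{\rm c}$ denotes the constant-risk cost of the menu.

| Menu | Power required against | Sample size | Result |
|---|---|---|---|
| $K$ intervals | arbitrary risk | $K/\gamma^2$ | CC, Thm. 1 |
| $K$ intervals | monotone risk | $\sqrt K/\gamma^2+K^{4/5}/\gamma^{6/5}$ | Thm. 1 |
| $K$ intervals | $J$-simple risk | $\Phi(K,J,\gamma)$ | Thm. 1 |
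| $K$ intervals, with unlabeled scores | $J$-simple risk | $(\sqrt K+J)/\gamma^2$ | Thm. 3 |
| arbitrary | monotone risk | between $N_{\rm c}(\gamma)$ and $N_{\rm c}(c\gamma)$ | Thm. 4 |

**Positioning.** The first and third terms of (1) form the known rate for two-sample testing in the interval distance (Diakonikolas et al., 2015b). That problem corresponds to constant risk. We borrow its use of adjacent labels, of several scales, and of clusters whose pairs reveal nothing. Learning a model and then testing its residual follows Acharya et al. (2015).

Three ingredients are specific to our problem:

- a one-sided quadratic bound, which needs the risk accurately only near one level;
- a difference of two adjacency counts, which cancels the unknown risk curve at fine scales;
- a prior in which $J$ heavy clusters imitate $K$ light ones.

## 2 The audit problem and simple risk curves

The data are i.i.d. pairs $(X,L)$ of an input and a binary loss, and $S=s(X)\in\mathbb R$ is a fixed score. A *menu* $\mathcal A$ is a family of measurable sets of inputs, not all empty. The menu $\mathcal A_K$ consists of the unions of at most $K$ score intervals.

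Write $c_Q(A)=Q(X\in A)$ and $r_Q(A)=Q(L=1\mid X\in A)$. For a contract $(\kappa,\alpha)\in(0,1)^2$, the unrestricted null consists of all *feasible* laws:
$$\mathcal H(\mathcal A)=\{Q:\ c_Q(A)\ge\kappa\text{ and }r_Q(A)\le\alpha\text{ for some }A\in\mathcal A\}.$$
Fix $0<\delta<\beta<1$. As in CC, $N(\mathcal P,\mathcal H)$ is the least sample size at which some randomized audit has level $\delta$ over $\mathcal H$ and power $\beta$ over $\mathcal P$.

**Definition 1 (Simple laws).** A function $\eta:\mathbb R\to[0,1]$ is *$J$-simple* if each set $\{\eta\le u\}$ is a union of at most $J$ intervals. A law $P$ is $J$-simple if $P(L=1\mid X)=\eta(S)$ for such a function.

Monotone functions are 1-simple. The definition imposes no continuity and no condition on the distribution of $X$.

By the Neyman–Pearson lemma, the least risk of a randomized rule with coverage at least $\kappa$ is
$$r^*(P)=\max_{0\le\lambda\le1}\Big\{\lambda-\frac{G(\lambda)}\kappa\Big\},\qquad G(\lambda)=\mathbb E\,(\lambda-\eta(S))_+.\tag{2}$$
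The expression in braces is $1/\kappa$-Lipschitz in $\lambda$. We require power over
$$\mathcal P_{J,\gamma}=\{P:\ P\text{ is }J\text{-simple and }r^*(P)\ge\alpha+\gamma\}.$$

For atomless scores, $r^*$ is attained by a set of the form $\{\eta<\lambda\}\cup\{\eta\le\lambda,\ S\le s\}$, which has at most $2J$ intervals. So for $K\ge2J$, the class contains every such $J$-simple law at which the claim about $\mathcal A_K$ fails by $\gamma$. It also contains the constant-risk class $\mathcal P_{\rm c}(\gamma)$, in which $L$ is independent of $X$ and $P(L=1)\ge\alpha+\gamma$.

## 3 The four-term law

**Theorem 1 (Interval menus).** There are $c,C,K_0,\gamma_0>0$, depending only on $(\kappa,\alpha,\delta,\beta)$, such that for $K\ge K_0$, $1\le J\le K$ and $0<\gamma\le\gamma_0$,
$$\frac{c\,\Phi(K,J,\gamma)}{\log^3K}\le N\big(\mathcal P_{J,\gamma},\mathcal H(\mathcal A_K)\big)\le C\,\Phi(K,J,\gamma)\log^6\frac K\gamma.$$

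The upper bound follows from a stronger statement, in which the auditor specifies neither $J$, $\alpha$ nor $\gamma$.

**Theorem 2 (An adaptive certificate).** For every $K\ge1$, $\kappa\in(0,1)$, $\delta\in(0,1/2]$ and $n\ge2$, there is a randomized statistic $\hat r$ of $n$ observations, computable in polynomial time, with the following properties.

(i) Under every law, with probability at least $1-\delta$, all $A\in\mathcal A_K$ with $c(A)\ge\kappa$ have $r(A)\ge\hat r$.

(ii) Under every $J$-simple law $P$ with $J\le K$, with probability at least $1-\delta$,
$$r^*(P)-\hat r\le\frac{C\log^3(n/\delta)}\kappa\left\{\sqrt{\frac{\sqrt K+J}n}+\frac{K^{2/3}}{n^{5/6}}+\frac{K^{2/3}J^{1/3}}n\right\},$$
where $C$ is an absolute constant.

*Proof idea.* It suffices to bound $\sup_A\mathbb E[(\lambda-L)\mathbf 1_A]$ from above. We cut the score line into cells that each hold logarithmically many observations, and fit a pilot estimate $\hat\eta$.

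A union of cells can beat the pilot's rule $\{\hat\eta<\lambda\}$ only where the residual $\eta-\hat\eta$ overcomes the margin $t\approx|\hat\eta-\lambda|$. The inequality $x-t\le x^2/(4t)$ bounds this gain by a quadratic form in the residual. Such forms have unbiased estimators, so no winner's curse arises. A poor pilot makes the bound loose but cannot make it invalid.

A rule may also cut through cells. We control that gain by counting adjacent pairs of errors in two samples, one twice as dense as the other. The normalized difference of the counts estimates a nonnegative quadratic form in $\eta$. This form is large whenever cutting through cells helps, and small whenever $\eta$ is simple (Appendix C).

**Interpreting the law.** At $J=K$, formula (1) returns the rate $K/\gamma^2$ of CC. At $J=1$ it is polynomially smaller. For $\kappa=1/2$, CC (Remark 1) show that every valid audit that never rejects while some rule looks feasible needs $\Omega(K/\gamma^2)$ samples at a law in $\mathcal P_{1,\gamma}$. The IUT is such an audit. On correctly ranked scores it therefore loses, up to logarithms, a factor $K^{1/5}$ at fixed gaps and $\sqrt K$ at small gaps.

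## 4 An interaction between two unknowns

**Theorem 3 (Unlabeled scores).** In the setting of Theorem 1, suppose the auditor also receives $C(K/\gamma)\log^6(K/\gamma)$ unlabeled scores. Then
$$C\,\frac{\sqrt K+J}{\gamma^2}\log^6\frac K\gamma$$
labeled observations suffice. If $\gamma\le c/\log K$, at least $c(\sqrt K+J)/(\gamma^2\log K)$ labeled observations are necessary, however many unlabeled scores are given.

For example, take $J=\sqrt K$ and $\gamma\asymp1/\log K$, and ignore logarithms. An unknown risk curve costs $K^{1/2}$ when unlabeled scores are available. An unknown score distribution costs $K^{4/5}$ when the risk is constant. Together they cost $K^{5/6}$.

*Mechanism.* A feasible law can place its advantage in about $K$ narrow clusters, each with a low-risk side and a high-risk side. Each cluster receives $x\asymp n\gamma/K\ll1$ observations on average. The unknown score distribution can conceal the dividing point from any two observations. Only the roughly $Kx^3$ clusters with three or more observations then carry evidence.

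An infeasible $J$-simple law can forge this evidence with about $J$ heavier clusters of the same shape. Their total mass is too small to meet the contract. The forgery works until $Kx^3\approx J$, that is, until $n\approx K^{2/3}J^{1/3}/\gamma$ (Appendix D).

## 5 What holds for an arbitrary menu?

The exponents in (1) are specific to intervals, but the equivalence between monotone and constant risk is general. Let $N_{\rm c}(\gamma)=N(\mathcal P_{\rm c}(\gamma),\mathcal H(\mathcal A))$.

**Theorem 4 (Reduction to constant risk).** Let $\mathcal A$ be any menu, $J\ge1$ and $0<\gamma\le1-\alpha$. Put $\gamma'=\min\{\alpha,1-\alpha\}\,\gamma/4$. Then
$$N_{\rm c}(\gamma)\le N\big(\mathcal P_{J,\gamma},\mathcal H(\mathcal A)\big)\le CJ\,N_{\rm c}(\gamma')\log^6\big(2JN_{\rm c}(\gamma')\big),$$
where $C$ depends only on $(\kappa,\alpha,\delta,\beta)$.

*Proof idea.* One would like to subtract an estimate of the risk curve and run the constant-risk audit on the remainder. An arbitrary audit with $n$ samples is guaranteed to tolerate only an $L^2$ error of order $n^{-1/2}$. Estimating a monotone curve that accurately takes order $n^{3/2}$ samples.

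We instead subtract from each loss the loss of another observation in the same score group. This removes the group mean exactly, without estimating it. The groups are fine where the risk is far from $\lambda$ and coarse where it is close. This choice makes the variation within groups undetectable, while the group means can still be certified with about $1/\gamma^2$ samples when $J=1$ (Appendix E).

## 6 Related work and limitations

Thresholding the conditional risk goes back to Chow (1970), and intersection–union testing to Berger (1982). CC introduced the audit problem studied here. They proved the worst-case interval rate and a constant-risk bound for menus on finitely many cells. Shi et al. (2026) use an assumption similar to ours, that Neyman–Pearson regions lie in a small class, to test trade-off functions. Kong and Valiant (2018) estimate optimal risk faster than it can be learned in linear models. With help from a prover, unions of intervals can be verified with $O(\sqrt K/\gamma^2)$ samples (Bun et al., 2026; see also Mutreja and Shafer, 2023). Our auditor has no such help.

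Multiscale tests for the interval distance and lower bounds that hide pairs are due to Diakonikolas et al. (2015a, 2015b, 2017). Adjacent labels were used by Wald and Wolfowitz (1940), and related quadratic forms appear in Ferreira Pinto and Harms (2023). Daskalakis et al. (2018) showed that tolerance to model error can be free with one unknown distribution and costly with two. Canonne et al. (2022) quantify tolerance in total variation. Our pilot is the interval-intersection rule of Lepski (1990) and Goldenshluger and Nemirovski (1997). Our last lower bound uses Poisson moment matching, as in Valiant (2011) and Wu and Yang (2016).

**Limitations.** The bounds match only up to logarithms, and we do not determine their dependence on $\kappa$ and $\alpha$. Power is guaranteed when the risk is exactly a $J$-simple function of the score and even the Bayes-optimal rule fails the contract. The factor $J$ in Theorem 4 is not tight for intervals. The constants are untuned and we report no experiments, so we do not claim an advantage over the IUT at small $K$.

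## A Roadmap and notation

Appendix B builds the tools shared by all upper bounds. Appendix C proves Theorem 2 and the upper bounds in Theorems 1 and 3. Appendix D proves the lower bounds, and Appendix E proves Theorem 4. Constants $c,C$ are absolute through Appendix C.3. Afterwards they may depend on $(\kappa,\alpha,\delta,\beta)$.

**Rank coordinates.** Break ties between scores by independent uniform variables $V$. If $F$ is the score distribution function, then $U=F(S-)+V\{F(S)-F(S-)\}$ is uniform on $[0,1]$, and $S$ is almost surely a nondecreasing function of $U$. In this coordinate, rules in $\mathcal A_K$ remain unions of at most $K$ intervals, and $J$-simple functions remain $J$-simple.

The statistics in Appendices B and C use only the losses and the observable order of the $U$'s. We therefore analyze them on $[0,1]$ with Lebesgue measure $|\cdot|$. For every law, we write $\eta(u)=\mathbb E[L\mid U=u]$.

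An interval *straddles* a level $u$ if it contains a point with $\eta\le u$ and a point with $\eta>u$.

**Lemma 1 (Crossings).** Let $\eta$ be $J$-simple.

(a) Among disjoint intervals, at most $2J$ straddle any given level.

(b) If the range of $\eta$ lies in an interval of length $h$, its oscillations on disjoint intervals sum to at most $2Jh$.

(c) Averaging $\eta$ over the cells of an interval partition gives a $J$-simple function.

*Proof.* The indicator of $\{\eta\le u\}$ changes value at most $2J$ times, which gives (a). Integrating over $u$ gives (b). If (c) failed, some $2J+1$ cells, taken from left to right, would have averages alternately $\le u$ and $>u$, starting and ending with $\le u$. Each contains a point at which $\eta$ satisfies the same inequality. Then $\{\eta\le u\}$ would have more than $J$ components. ∎

## B Cells, the pilot and quadratic bounds

Fix $M=2^k\ge4$ and an integer $b\ge16\log(400M)$, by default the least one. Note that $b\ge11(k+4)$ and $b\ge117$. A *batch* is a fresh sample of Poisson size with mean $bM$.

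### B.1 Cells

Draw $bM$ scores and cut $[0,1]$ at the order statistics of ranks $b,2b,\dots,(M-1)b$. Call the resulting $M$ cells *regular* if all their lengths lie in $[1/(2M),2/M]$.

Each length is distributed as a uniform order statistic of rank $b$ or $b+1$. Chernoff's bound shows that the cells are regular with probability at least $1-M(e^{-b/6}+e^{-b/4})\ge0.99$.

Let $\Pi$ denote averaging over cells, and let $\bar\eta=\Pi\eta$. For regular cells and $J$-simple $\eta$, Lemma 1(b) gives
$$\|\eta-\bar\eta\|_2^2\le4J/M.\tag{3}$$

### B.2 The pilot

Draw a batch. For a given cell, let $I_0\subset\dots\subset I_k$ be the dyadic blocks containing it, where $I_i$ has $2^i$ cells. Let $\hat p_i$ be the empirical loss rate in $I_i$, or zero if $I_i$ is empty. Put $\rho_i=2^{-i/2}$ and
$$D_i=[\hat p_i-2\rho_i,\ \hat p_i+2\rho_i]\cap[0,1].$$
On that cell, let $\hat\eta$ be the midpoint of the last nonempty intersection $D_0\cap\dots\cap D_i$. Write $d=\bar\eta-\hat\eta$.

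**Lemma 2 (Pilot error near a level).** Suppose the cells are regular and $\eta$ is $J$-simple. With probability at least $0.99$, for all $\lambda$, all $t>0$ and all $y\ge4/\sqrt M$,
$$\int d^2\,\mathbf 1\{|\hat\eta-\lambda|\le t,\ |d|>y\}\le C\,\frac JM\Big(b+\frac ty\Big).\tag{4}$$

*Proof.* Every cell receives at least $b/4$ observations, except with probability $Me^{-b/16}\le1/400$. Given such counts, the mean of $\hat p_i$ is a weighted average of $\bar\eta$ over $I_i$. By Hoeffding's inequality, $\hat p_i$ is within $\rho_i$ of this mean except with probability $2e^{-b/2}$. There are fewer than $2M$ blocks, so all these events hold with probability at least $0.99$.

Consider a cell on which $\bar\eta=v$, and suppose $|\bar\eta-v|\le\rho_i$ throughout $I_i$. Then $v\in D_0\cap\dots\cap D_i$. Hence $\hat\eta\in D_i$, and $|d|\le4\rho_i$ on the cell.

Each cell counted in (4) satisfies $4\rho_i<|d|\le4\rho_{i-1}$ for some $1\le i\le k$ with $4\rho_{i-1}>y$. By the preceding paragraph, $\bar\eta$ differs from $v$ by more than $\rho_i$ somewhere in $I_i$. Thus $I_i$ straddles, for $\bar\eta$, a multiple of $\rho_i$ within $\rho_i$ of $v$. That multiple is within $t+7\rho_i$ of $\lambda$.

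There are at most $2t/\rho_i+15$ such multiples. By Lemma 1, each is straddled by at most $2J$ blocks of $2^i$ cells. Each block has length at most $2/(M\rho_i^2)$. Since $d^2\le32\rho_i^2$ on the cells of index $i$, they contribute at most
$$\frac{128J}M\Big(\frac{2t}{\rho_i}+15\Big).$$
Summing over $i$ proves (4). ∎

### B.3 Quadratic bounds

Fix $\lambda\in[0,1]$ and $\epsilon\in[M^{-1/2},1]$, and let $\hat A=\{\hat\eta<\lambda\}$. For each $t\in\{\epsilon,2\epsilon,4\epsilon,\dots\}$ with $t\le2$, take the cells on which
$$t\le|\hat\eta-\lambda|+\epsilon<2t.$$
Split them into those inside $\hat A$ and those outside. Each resulting set $W$ is a *stratum*, with margin $t_W=t$. There are at most $k+4$ strata.

For $m\in\{1,2,4,\dots,M\}$, list the cells of $W$ from left to right and cut the list into *$m$-groups* of $M/m$ cells. The last group may be short; groups with $M/m$ cells are *full*. There are at most $m$ groups. For regular cells, each has measure at most $2/m$, and each full group has measure at least $1/(2m)$. Define
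$$q_{W,m}=m\sum_{m\text{-groups }I\text{ of }W}\Big(\int_Id\Big)^2.$$
By Cauchy–Schwarz, $q_{W,m}\le2\int_Wd^2$.

Draw two more batches. Let $Z_I$ and $Z_I'$ be their sums of $L-\hat\eta(U)$ over the observations in $I$. Put
$$\hat q_{W,m}=\frac m{(bM)^2}\sum_IZ_IZ_I',\qquad\bar q_{W,m}=2\Big(\hat q_{W,m}+\frac{4b\sqrt m}M\Big)_+.$$
Using the first of these batches, also put
$$\bar g=\frac1{bM}\sum_i(\lambda-L_i)\mathbf 1_{\hat A}(U_i)+M^{-1/2}.$$

**Lemma 3 (Confidence bounds).** Under every law there is an event of probability at least $0.96$ on which the cells are regular and
$$\bar g\ge\int_{\hat A}(\lambda-\eta),\qquad\bar q_{W,m}\ge q_{W,m}\quad\text{for all }W,m.$$
If $\eta$ is $J$-simple and $\epsilon^2\ge16bJ/M$, then on this event (4) also holds, and
$$\bar g\le G(\lambda)+2\epsilon,\qquad\bar q_{W,m}\le C\Big(t_W\epsilon+\frac{b\sqrt m}M\Big).\tag{5}$$

*Proof.* Condition on regular cells and on the pilot. For fixed $(W,m)$, the variables $Z_I,Z_I'$ are independent, with means $bM\int_Id$ and variances at most $2bM/m$. Dropping subscripts,
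$$\mathbb E\hat q=q,\qquad\operatorname{Var}\hat q\le\frac{4m}{(bM)^2}+\frac{4q}{bM}.$$

There are at most $(k+4)(k+1)\le b^2/121$ pairs $(W,m)$. Apply Chebyshev's inequality at $b$ standard deviations. With probability at least $0.99$, all pairs satisfy
$$|\hat q-q|\le\frac{2\sqrt m}M+2\sqrt{\frac{bq}M}\le\frac q2+\frac{4b\sqrt m}M.$$
Hence $q\le\bar q\le3q+16b\sqrt m/M$.

The first term of $\bar g$ has mean $\int_{\hat A}(\lambda-\eta)\le\int(\lambda-\eta)_+$ and variance at most $1/(bM)$. It is within $M^{-1/2}$ of its mean with probability at least $0.99$.

Finally, (4) with $t=2t_W$ and $y=\epsilon$ gives
$$\int_Wd^2\le\epsilon^2+C\epsilon^2(1+t_W/\epsilon)\le Ct_W\epsilon.$$
The four failure probabilities total at most $0.04$. ∎

**Lemma 4 (Gain over the pilot's rule).** Let $A$ be a union of cells, and put $A_W=(A\triangle\hat A)\cap W$. Then
$$\int_A(\lambda-\eta)\le\int_{\hat A}(\lambda-\eta)+\epsilon+\sum_W\Big\{\Big|\int_{A_W}d\Big|-t_W|A_W|\Big\}.\tag{6}$$
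If the cells are regular, every union $E$ of full $m$-groups of $W$ satisfies
$$\Big|\int_Ed\Big|-t_W|E|\le\frac{q_{W,m}}{2t_W}.\tag{7}$$

*Proof.* On unions of cells we may replace $\eta$ by $\bar\eta=\hat\eta+d$. On $A\triangle\hat A$,
$$(\mathbf 1_A-\mathbf 1_{\hat A})(\lambda-\bar\eta)=-|\hat\eta-\lambda|\pm d,$$
with a sign that is constant on each stratum. Since $|\hat\eta-\lambda|\ge t_W-\epsilon$ on $W$, integration gives (6).

For a full group $I$ and $x=|\int_Id|$, we have $x-t_W|I|\le x^2/(4t_W|I|)\le mx^2/(2t_W)$. Summing gives (7). ∎

## C Upper bounds for interval menus

### C.1 Rules made of whole cells

Let $m_W$ be the least power of two that is at least $Kt_W/\epsilon$, capped at $M$. Define
$$\bar G_0=\bar g+\epsilon+\sum_W\Big\{\frac{\bar q_{W,m_W}}{2t_W}+2\sum_{m_W<m\le M}\sqrt{K\bar q_{W,m}/m}\Big\},$$
where $m$ runs over powers of two.

**Lemma 5.** On the event of Lemma 3, every $A\in\mathcal A_K$ that is a union of cells satisfies $\int_A(\lambda-\eta)\le\bar G_0$. If $\eta$ is $J$-simple and
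$$\epsilon^2\ge16b(\sqrt K+J)/M,\tag{8}$$
then also $\bar G_0\le G(\lambda)+Cb\epsilon$.

*Proof.* The set $A_W$ is either $A\cap W$ or $W\setminus A$. It therefore consists of at most $K+1$ runs in the list of cells of $W$. The dyadic decomposition of a run uses some full $m_W$-groups and at most two full $m$-groups for each $m>m_W$.

Bound the $m_W$-groups by (7). At each finer level there are at most $2(K+1)\le4K$ groups. By Cauchy–Schwarz they contribute at most $2\sqrt{Kq_{W,m}/m}$. Now (6) gives the first claim.

Under (8), the bound (5) gives $\bar q_{W,m}\le C(t_W\epsilon+\epsilon^2\sqrt{m/K})$. Since $m_W\le2Kt_W/\epsilon$ and $t_W\ge\epsilon$, the first term for $W$ is at most $C\epsilon$. The inner sum is at most
$$C\sum_{m>Kt_W/\epsilon}\Big\{\sqrt{Kt_W\epsilon/m}+\epsilon(K/m)^{1/4}\Big\}\le C\epsilon,$$
because both series are geometric. There are at most $b$ strata. ∎

### C.2 Rules that cut through cells

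For $m\in\{M,2M\}$, draw an independent sample of Poisson size with mean $m$ and sort it by score. Let $R_m$ count the consecutive pairs in which both losses equal one. Put
$$\bar\Delta=\Big(\frac{R_{2M}}{2M}-\frac{R_M}M+\frac{15}{\sqrt M}\Big)_+,\qquad\bar G_1=6\sqrt{\frac{K\bar\Delta}M}+4\Big(\frac{K^2\bar\Delta}{M^2}\Big)^{1/3}.$$

**Lemma 6.** Suppose the cells are regular. Under every law, with probability at least $0.99$,
$$\Big|\int(\mathbf 1_A-\Pi\mathbf 1_A)\,\eta\Big|\le\bar G_1\quad\text{for all }A\in\mathcal A_K.$$
If $\eta$ is $J$-simple, then on the same event $\bar\Delta\le2J/M+30/\sqrt M$.

*Proof.* *Step 1: mean and variance.* Extend $\eta$ by zero outside $[0,1]$, and let $k_m(x)=\frac m2e^{-m|x|}$. The Mecke formula gives
$$Q_m:=\frac{\mathbb ER_m}m=m\iint_{u<v}\eta(u)\eta(v)e^{-m(v-u)}\,du\,dv=\langle\eta,k_m*\eta\rangle.$$
The Fourier transform of $k_m$ is $m^2/(m^2+\xi^2)$. Hence
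$$\Delta:=Q_{2M}-Q_M=\frac1{2\pi}\int\omega(\xi)|\mathcal F\eta(\xi)|^2d\xi\ge0,\qquad\frac1{\omega(\xi)}=\frac13\Big(\frac{4M^2}{\xi^2}+5+\frac{\xi^2}{M^2}\Big).$$

The Poisson Poincaré inequality bounds the variance of a functional by the expected squared effect of adding one point, integrated against the intensity (Last and Penrose, 2017, Chapter 18). Adding a point changes $R_m$ by at most one, so $\operatorname{Var}R_m\le m$. The normalized difference of counts thus has variance at most $2/M$. By Chebyshev's inequality,
$$\Delta\le\bar\Delta\le\Delta+30/\sqrt M$$
with probability at least $0.99$.

*Step 2: the gain from cutting cells.* Let $\psi=\mathbf 1_A-\Pi\mathbf 1_A$, and let $\Psi(x)=\int_{-\infty}^x\psi$. The function $\psi$ is bounded by one, has mean zero on each cell, and vanishes outside at most $2K$ cells. Therefore
$$\|\psi\|_2^2\le4K/M,\qquad\|\Psi\|_2^2\le16K/M^3.$$
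Averaging does not increase total variation, so $\psi$ has total variation at most $4K$.

For $w>0$, put $\psi_w(x)=w^{-1}\int_0^w\psi(x+y)\,dy$, and define $\Psi_w$ likewise. Since $\|\psi(\cdot+y)-\psi\|_1\le4Ky$, we have
$$\|\psi_w-\psi\|_1\le2Kw,\qquad\|\psi_w'\|_2^2\le8K/w.$$
Cauchy–Schwarz with weight $\omega$ gives
$$\Big|\int\psi_w\eta\Big|^2\le\frac\Delta3\Big(4M^2\|\Psi_w\|_2^2+5\|\psi_w\|_2^2+\frac{\|\psi_w'\|_2^2}{M^2}\Big)\le\Delta\Big(\frac{28K}M+\frac{3K}{M^2w}\Big).$$
Choose $w=\{\Delta/(KM^2)\}^{1/3}$, or let $w\downarrow0$ if $\Delta=0$. This yields
$$\Big|\int\psi\eta\Big|\le6\sqrt{K\Delta/M}+4(K^2\Delta/M^2)^{1/3}\le\bar G_1.$$

*Step 3: simple curves.* If $\eta$ is $J$-simple, each set $\{\eta>u\}$ with $u\ge0$ has at most $J+1$ intervals. Integrating over $u$ gives $\|\eta(\cdot+y)-\eta\|_1\le(2J+2)|y|$. Thus
$$\Delta\le\|\eta\|_2^2-Q_M=\frac12\int k_M(y)\,\|\eta(\cdot+y)-\eta\|_2^2\,dy\le\frac{J+1}M.\qquad∎$$

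### C.3 Proof of Theorem 2

**One repetition.** For a pair $(\lambda,\epsilon)$, return
$$\hat r(\lambda,\epsilon)=\lambda-(\bar G_0+\bar G_1)/\kappa.$$
Allow the repetition $10bM$ observations, and return zero if its Poisson sample sizes exceed this budget. That happens with probability at most $0.01$. With probability at least $0.94$, the budget suffices and the events of Lemmas 3 and 6 hold. We work on this event in the next two steps.

**Validity.** Let $A\in\mathcal A_K$. By Lemma 1(c) applied to $1-\mathbf 1_A$, each set $\{\Pi\mathbf 1_A\ge v\}$ is a union of at most $K$ intervals of cells. Integrating Lemma 5 over $v\in(0,1]$ gives $\int(\Pi\mathbf 1_A)(\lambda-\eta)\le\bar G_0$.

Since $\mathbf 1_A-\Pi\mathbf 1_A$ has mean zero, Lemma 6 then gives
$$\int_A(\lambda-\eta)\le\bar G_0+\bar G_1.$$
The right side is nonnegative, as the empty rule shows. The left side equals $c(A)\{\lambda-r(A)\}$. Hence $c(A)\ge\kappa$ implies $r(A)\ge\hat r(\lambda,\epsilon)$.

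**Accuracy.** If $\eta$ is $J$-simple, Lemma 6 gives
$$\bar G_1\le C\Big(\frac{\sqrt{KJ}}M+\frac{K^{1/2}}{M^{3/4}}+\frac{K^{2/3}J^{1/3}}M+\frac{K^{2/3}}{M^{5/6}}\Big).$$
The first term is at most the third because $J\le K$. The second is at most the geometric mean $(K^{1/4}M^{-1/2})^{2/5}(K^{2/3}M^{-5/6})^{3/5}$.

Take $\lambda$ within $M^{-1/2}$ of a maximizer in (2), and take the least $\epsilon\in\{1,1/2,1/4,\dots\}$ satisfying (8). Then
$$r^*(P)-\hat r(\lambda,\epsilon)\le\frac C\kappa\left\{b^{3/2}\sqrt{\frac{\sqrt K+J}M}+\frac{K^{2/3}}{M^{5/6}}+\frac{K^{2/3}J^{1/3}}M\right\}.\tag{9}$$

**Adaptation.** Let $\lambda$ range over the multiples of $M^{-1/2}$ in $[0,1]$, and $\epsilon$ over the powers of two in $[M^{-1/2},1]$. Run $R=\lceil C\log(n/\delta)\rceil$ independent repetitions. Take the median for each pair, and let $\hat r$ be the largest of these medians and zero.

There are at most $CM$ pairs. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every median is valid and, in the simple case, the median at the pair chosen above satisfies (9).

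Take $M$ to be the largest power of two with $10bMR\le n$. Then $M\ge cn/\log^2(n/\delta)$, and (9) gives part (ii). If there is no such $M\ge4$, output zero. In that case, and also when no $\epsilon\le1$ satisfies (8), the bound in (ii) exceeds one for a large enough constant. The computation consists of sorting and of sums over cells for each grid pair, so it takes polynomial time. ∎

### C.4 Upper bounds in Theorems 1 and 3

For Theorem 1, apply Theorem 2 with error $\min\{\delta,1-\beta\}$ and reject when $\hat r>\alpha$. The bound in part (ii) is below $\gamma$ at $n=\lceil C\Phi\log^6(K/\gamma)\rceil$.

For Theorem 3, take $b=\lceil C\log(K/\gamma)\rceil$ and $\epsilon=c\gamma/b$. Let $M$ be the least power of two satisfying (8). Let $M'$ be the least power of two that is at least $\max\{M,K/\epsilon\}$. For $C$ large, $b\ge16\log(400M')$.

Use $bM'$ scores to form $M'$ regular *subcells* as in Appendix B.1. Take them from the unlabeled sample if $M'>M$, and from the labeled sample otherwise. Merge the subcells into $M$ cells, and compute the pilot and strata as before.

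Form the $m$-groups from subcells, for all dyadic $m\le M'$. Cap $m_W$ at $M'$, and replace $d$ by $\eta-\hat\eta$ in $q_{W,m}$ and in Lemma 4. By (3),
$$\int_W(\eta-\hat\eta)^2\le2\int_Wd^2+8J/M\le Ct_W\epsilon.$$
The proofs of Lemmas 3–5 now apply to unions of subcells, with batches still of mean size $bM$.

A rule cuts at most $2K$ subcells, of total length at most $4K/M'\le4\epsilon$. We may therefore replace $\bar G_1$ by $4\epsilon$. With $C\log(K/\gamma)$ repetitions, the resulting certificate is valid and has error at most $Cb\epsilon/\kappa<\gamma$ at $J$-simple laws. The labeled and unlabeled sample sizes are within the stated bounds. ∎

## D Lower bounds

We treat the four terms of (1) in order. Throughout, $K$ is large and $\gamma$ is small.

### D.1 Uniform scores

**The term $\sqrt K/\gamma^2$.** Take uniform scores and constant risk $p=\alpha+\gamma$ as the alternative. Put $v=\min\{1/2,1-\kappa\}$. For the null, divide $[0,1]$ into $K-1$ equal intervals. Give the two halves of each the risks $p\pm\gamma/v$, in independent random orders.

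Abstain on equal subintervals of the high-risk halves, of total mass $v$. The remaining set lies in $\mathcal A_K$ and has coverage at least $\kappa$ and risk at most $\alpha$. So every null law is feasible.

The second-moment calculation in CC (Proposition 3) bounds the $\chi^2$ divergence of this mixture from the alternative, with $n$ observations, by
$$\exp\Big\{\frac{n^2(\gamma/v)^4}{2(K-1)p^2(1-p)^2}\Big\}-1.$$
Hence $N\ge c\sqrt K/\gamma^2$.

**The term $J/\gamma^2$.** We use the following result from CC (Theorem 1 and its proof in their Appendix B.4). For $J\ge J_0$ and $\gamma\le c'/\log J$, an audit valid over $\mathcal H(\mathcal A_J)$ needs $cJ/(\gamma^2\log J)$ samples to have power against the laws with:

- uniform scores;
- a step-function risk with at most $2J-1$ pieces;
- risk at least $\alpha+\gamma$ on every measurable set of coverage at least $\kappa$.

The null laws in that proof also have uniform scores. These alternatives lie in $\mathcal P_{J,\gamma}$, and $\mathcal H(\mathcal A_J)\subset\mathcal H(\mathcal A_K)$, so the bound applies here. For $J<J_0$, the first term already dominates $J/\gamma^2$.

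Unlabeled scores carry no information in either construction. This proves the lower bound in Theorem 3.

### D.2 Clusters that hide pairs

Put $p=\alpha+2\gamma$ and $a=\min\{\alpha,1-\alpha\}/2$. For small $\gamma$ we have $a\le\min\{p,1-p\}$. Fix a large $T$, to be chosen last.

A *cluster* occupies a copy of $[-1,T+1]$. It has a hidden center $z$, uniform on $[0,T]$, and a hidden uniform sign $\sigma$. Given these, its observations are i.i.d. with scores $z+\varsigma e^{-Y}$, where $\varsigma$ is a uniform sign and $Y$ is independent and uniform on $[0,T]$.

In a *plain* cluster the risk is $p$. In a *marked* cluster it is $p+\sigma\varsigma a$, so one side of the center has high risk and the other has low risk.

Let $\pi_i$ be the law of $i$ observations from a plain cluster, averaged over the hidden variables. Let $\pi_i+\tau_i$ be the corresponding law for a marked cluster. Write $\|\cdot\|$ for the total mass of the absolute value of a signed measure.

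**Lemma 7.** We have $\tau_0=\tau_1=0$, $\|\tau_i\|\le2$ and $|\tau_i|\le2^i\pi_i$. Moreover, $\|\tau_2\|\to0$ as $T\to\infty$.

*Proof.* Averaging over $\sigma$ gives $\tau_1=0$. Marking multiplies each conditional label probability by at most two, which gives $|\tau_i|\le2^i\pi_i$.

For two observations, averaging over $\sigma$ changes the probability of the labels $(l_1,l_2)$ by $\varsigma_1\varsigma_2a^2(-1)^{l_1+l_2}$. It suffices to show that the laws of the two scores given $\varsigma_1\varsigma_2=1$ and given $\varsigma_1\varsigma_2=-1$ become close in total variation.

Given the signs and $Y_1,Y_2$, the first score is within total variation $1/T$ of uniform on $[0,T]$. So we need only compare the laws of the difference of the scores. In both cases this difference is symmetric. With $E=|Y_1-Y_2|$, the logarithm of its absolute value is
$$-\min\{Y_1,Y_2\}+\log(1\mp e^{-E}).$$
Given $E$, the minimum is uniform on $[0,T-E]$. The two laws are therefore within
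$$\mathbb E\min\Big\{1,\ \frac{\log\coth(E/2)}{T-E}\Big\}$$
in total variation. This tends to zero, because $E$ and $T-E$ tend to infinity in probability. ∎

### D.3 The common form of the priors

Let $n$ be a parameter, and put $C_1=48/a$ and $x_0=C_1n\gamma/K$. A cluster of *rate* $x$ emits a Poisson number of observations with mean $x$.

Both priors contain one plain cluster of rate $n$ and $H$ further disjoint slots, filled independently. To include an *expected number* $\nu$ of clusters of some kind means that each slot receives that kind with probability $\nu/H$. Here $H$ is any integer exceeding the sum of the expected numbers. Unused slots stay empty, and all hidden variables are independent.

Both priors include an expected number $K/2$ of *light* clusters of rate $x_0$. These are marked under the null prior and plain under the alternative prior. Each construction below adds its own *decoys*. In both constructions, slot rates are at most one and their expected sum is at most $n$.

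A draw from a prior defines a law by normalizing the total rate $\Lambda$ to one. Its scores are atomless and its overall risk is $p$. We always have $\Lambda\ge n$, and Chebyshev's inequality gives $\Lambda\le3n$ with probability at least $1-1/n$.

**Feasibility.** Under the null prior there are at least $\lceil K/4\rceil$ light clusters, except with probability $8/K$. Abstain on the high-risk sides of exactly that many. If $\Lambda\le3n$, the abstained mass $v$ lies in $[C_1\gamma/24,\ C_1\gamma]$. The accepted set lies in $\mathcal A_K$, has coverage at least $\kappa$, and has risk at most $p-av\le\alpha$.

**Reduction to Poisson data.** The emitted observations are i.i.d. from the normalized law. There are at least $n/2$ of them, except with probability $4/n$.

Let $\mu_0,\mu_1$ be the laws of one slot's observations under the two priors. Suppose alternative draws leave $\mathcal P_{J,\gamma}$ with probability at most $\zeta$. If $N\le n/2$, applying the audit to a random subsample gives
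$$\beta-\delta\le\operatorname{TV}(\mu_0^{\otimes H},\mu_1^{\otimes H})+\zeta+\frac5n+\frac8K.\tag{10}$$

Marking a cluster of rate $x$ changes the law of its output by $e^{-x}x^2\tau_2/2+\Gamma(x)$, where
$$\Gamma(x)=e^{-x}\sum_{i\ge3}\frac{x^i}{i!}\tau_i.$$
By Lemma 7, the contribution of the $\tau_2$ terms to (10) vanishes as $T\to\infty$ with all other parameters fixed. We may therefore compute as if marked clusters with exactly two observations were plain.

### D.4 The term $K^{4/5}/\gamma^{6/5}$

If $K\gamma<1$, this term is at most $\sqrt K/\gamma^2$. Otherwise take $n=cK^{4/5}\gamma^{-6/5}$, with $c$ small enough that $x_0\le1$. Add to both priors an expected number $n/2$ of plain decoys of rate one. Every alternative draw has constant risk $p$, so $\zeta=0$.

We have $\mu_0-\mu_1=K\Gamma(x_0)/(2H)$. On outputs of size $i$, the decoys give $\mu_1\ge n\pi_i/(2eH\,i!)$. By Lemma 7,
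$$H\chi^2(\mu_0\Vert\mu_1)\le\frac{eK^2}{2n}\sum_{i\ge3}\frac{(4x_0^2)^i}{i!}\le\frac{CK^2x_0^6}n\le\frac{Cn^5\gamma^6}{K^4}=Cc^5.$$
The $\chi^2$ divergence between the products is thus at most $\exp(Cc^5)-1$. For small $c$ and large $K$, this contradicts (10). Hence $N>n/2$.

### D.5 The term $K^{2/3}J^{1/3}/\gamma$

**Step 1: moment matching.** Put $D=\lceil\log K\rceil$ and $\theta=c(J/K)^{1/3}$, with $c<1$ small. Choose $n$ so that $x_0=\theta/D^2$, that is,
$$n=\frac{cK^{2/3}J^{1/3}}{C_1\gamma D^2}.$$
Let $x_j=j^2/D^2$ for $1\le j\le D$, and let $\ell_j$ be the Lagrange basis polynomials for these nodes. Then
$$|\ell_j(x_0)|\le\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=\frac{2(D!)^2}{(D-j)!\,(D+j)!}\le2.$$

Define $\nu_j=\frac K2(x_0/x_j)^3\ell_j(x_0)$. Interpolation is exact for polynomials of degree less than $D$, so
$$\sum_j\nu_jx_j^i=\frac K2x_0^i\qquad(3\le i\le D+2).\tag{11}$$
Also $|\nu_j|\le K\theta^3/j^6$, which gives
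$$\sum_j|\nu_j|\le2c^3J,\qquad\sum_j|\nu_j|x_j\le2\theta^2Kx_0\le2c^2C_1n\gamma.\tag{12}$$

**Step 2: decoys.** Add to both priors an expected number $|\nu_j|$ of decoys of rate $x_j$. If $\nu_j>0$, mark them under the alternative only. If $\nu_j<0$, mark them under the null only. By (12), the expected sum of slot rates is at most $n$ for small $\gamma$.

**Step 3: the alternative is simple and infeasible.** By (12) and Markov's inequality, an alternative draw has fewer than $J$ marked clusters, of total rate at most $\kappa\gamma n$, except with probability
$$\zeta\le2c^3+2c^2C_1/\kappa.$$

Set $\eta=p$ outside the marked slots. Every nontrivial sublevel set is either the union of the low-risk sides or the complement of the high-risk sides. Both have at most $J$ intervals. Taking $\lambda=p$ in (2) gives $r^*\ge p-a\gamma/2\ge\alpha+\gamma$. The draw therefore lies in $\mathcal P_{J,\gamma}$.

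**Step 4: indistinguishability.** By construction,
$$H(\mu_0-\mu_1)=\frac K2\Gamma(x_0)-\sum_j\nu_j\Gamma(x_j).$$
Expanding $e^{-x}$ gives $\Gamma(x)=\sum_{i\ge3}x^if_i$, for signed measures $f_i$ with $\|f_i\|\le2^{i+1}/i!$. By (11), all terms with $i\le D+2$ cancel. All rates are at most one, so
$$\operatorname{TV}(\mu_0^{\otimes H},\mu_1^{\otimes H})\le H\|\mu_0-\mu_1\|\le3K\sum_{i>D+2}\frac{2^{i+1}}{i!}.$$
The right side tends to zero as $K\to\infty$. For small $c$ and large $K$, this contradicts (10). Hence
$$N\ge\frac{cK^{2/3}J^{1/3}}{\gamma\log^2K}.$$

**Conclusion.** Appendix D.1 left out the term $J/\gamma^2$ when $\gamma>c'/\log J$. In that range,
$$J/\gamma^2\le C(\log K)\,K^{2/3}J^{1/3}/\gamma.$$
Every term of (1) is therefore at most $CN\log^3K$. This completes the proof of Theorem 1. ∎

## E Proof of Theorem 4

The first inequality holds because $\mathcal P_{\rm c}(\gamma)\subset\mathcal P_{J,\gamma}$. For the second, assume $N_{\rm c}(\gamma')<\infty$. Put $a=\min\{\alpha,1-\alpha\}/2$ and $p=\alpha+\gamma'=\alpha+a\gamma/2$. Then $p\pm a\in(0,1)$.

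Repeat an optimal constant-risk audit a constant number of times, and compare its rejection frequency with $(\delta+\beta)/2$. This gives an audit $\phi_0$ with level $0.01$ and power $0.99$ over $\mathcal P_{\rm c}(\gamma')$, using $n_0\le CN_{\rm c}(\gamma')$ observations. The two-point Bernoulli bound, with all input mass in one rule, shows that $n_0\ge c/\gamma^2$.

Let $M$ be the least power of two with $M\ge C_2b^4Jn_0$, for a large constant $C_2$. Put $\epsilon=4b\sqrt{J/M}$. Then $\epsilon\in[M^{-1/2},1]$, and
$$\epsilon^2\ge16bJ/M,\qquad b\epsilon\le C\gamma/\sqrt{C_2}.$$
We first describe one repetition at a fixed $\lambda$.

**Step 1: certify the group means.** Run Appendix B. For each stratum, now let $m_W$ be the largest power of two not exceeding $Mt_W^2/4$. Since $\epsilon\le t_W\le2$, we have $1\le m_W\le M$.

The $m_W$-groups of all strata partition $[0,1]$. Let $\tilde\eta$ be the average of $\eta$ over these groups, and define
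$$\bar G=\bar g+\epsilon+\sum_W\Big\{\frac{\bar q_{W,m_W}}{2t_W}+\sqrt{\frac{\bar q_{W,m_W}}{m_W}}\Big\}.$$
Continue only if $\lambda-\bar G/\kappa\ge\alpha+\gamma/2$. Otherwise do not reject.

Apply Lemma 4 to $\{\tilde\eta<\lambda\}$, which is a union of groups. Full groups are covered by (7). The one possible short group in $W$ contributes at most $\sqrt{q_{W,m_W}/m_W}$. On the event of Lemma 3, under every law,
$$\int(\lambda-\tilde\eta)_+\le\bar G.\tag{13}$$

For a $J$-simple law, (5) gives $\bar q_{W,m_W}\le Ct_W\epsilon$. Since $m_W\ge Mt_W^2/8$, each stratum contributes at most $C\epsilon$ to $\bar G$. Hence
$$\bar G\le G(\lambda)+Cb\epsilon.\tag{14}$$

**Step 2: subtract a partner's loss.** Draw $n_0$ fresh observations $(X_i,L_i)$, and one more batch as a reservoir. Let $L_i'$ be the loss of the first unused reservoir observation in the same group as observation $i$. Draw
$$Y_i\sim\operatorname{Bern}\big(p+a(L_i-L_i')\big),$$
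and reject if $\phi_0$ rejects the sample $(X_i,Y_i)_{i\le n_0}$. Do not reject if a partner is missing, or if the repetition needs more than $10bM$ observations.

Given regular cells, each cell contains at least $b/4$ reservoir points, except with total probability $1/400$. Since $n_0\le M$, the number of new observations in a cell is binomial with mean at most two. It exceeds $b/4$ with probability at most $(8e/b)^{b/4}\le e^{-b/4}$. Missing partners and budget overflow therefore have total probability at most $0.02$.

Outside these events, the procedure agrees with one that uses an infinite reservoir. In that version, given the earlier samples, the pairs $(X_i,Y_i)$ are i.i.d. with
$$\mathbb P(Y=1\mid X,U)=p+a\{\mathbb E[L\mid X]-\tilde\eta(U)\}.\tag{15}$$

**Level.** Let $Q$ be feasible with witness $A$. If (13) holds and Step 1 continues, then
$$\mathbb E[\tilde\eta(U)\mid X\in A]\ge\lambda-\bar G/\kappa\ge\alpha+\gamma/2.$$
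By (15), the simulated risk of $A$ is at most $p-a\gamma/2=\alpha$. Its coverage is unchanged, so the simulated law is feasible. One repetition therefore rejects with probability at most $0.04+0.02+0.01<0.1$.

**Power.** Let $P\in\mathcal P_{J,\gamma}$, and let $\lambda$ be within $\kappa\gamma/4$ of a maximizer in (2). Work on the event of Lemma 3. For large $C_2$, (14) shows that Step 1 continues.

It remains to bound $\|\eta-\tilde\eta\|_2$. Fix a stratum $W$, write $t=t_W$, and let $f$ be $\bar\eta$ clipped to $[\lambda-3t,\lambda+3t]$. On $W$ we have $|\hat\eta-\lambda|\le2t$. So $f\ne\bar\eta$ only where $|d|>t$, and there $|f-\bar\eta|\le|d|$. By (4),
$$\int_W(f-\bar\eta)^2\le CbJ/M.$$

The function $f$ is $J$-simple, and the groups of $W$ have disjoint convex hulls. By Lemma 1(b), the oscillations of $f$ on these groups sum to at most $12Jt$. Each oscillation is at most $6t$, and each group has measure at most $16/(Mt^2)$. Hence
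$$\sum_I|I|\,(\operatorname{osc}_If)^2\le CJ/M.$$

Now $\tilde\eta$ is the best $L^2$ approximation to $\eta$ that is constant on groups. Summing over strata and using (3) gives
$$\|\eta-\tilde\eta\|_2^2\le Cb^2J/M.$$

Compare (15) with the law that has the same inputs and constant risk $p$. That law lies in $\mathcal P_{\rm c}(\gamma')$. The Kullback–Leibler divergence between the $n_0$-fold products is at most
$$\frac{n_0a^2\|\eta-\tilde\eta\|_2^2}{p(1-p)}\le\frac C{C_2}.$$
For large $C_2$, Pinsker's inequality bounds their total variation distance by $0.01$. One repetition therefore rejects with probability at least $0.9$.

**Combining the repetitions.** Let $\lambda$ range over a grid of mesh $\kappa\gamma/4$, sharing the data across grid points. Run $C\log(2/\gamma)$ independent repetitions, and reject if a majority reject at some $\lambda$. Hoeffding's inequality and a union bound give level $\delta$ and power $\beta$.

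Since $M\le CJn_0\log^4(2Jn_0)$ and $n_0\ge c/\gamma^2$, the total sample size is at most
$$CbM\log(2/\gamma)\le CJ\,N_{\rm c}(\gamma')\log^6\big(2JN_{\rm c}(\gamma')\big).\qquad∎$$
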